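# Limits on Entanglement Induced Barren Plateaus in Quantum Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden units are often thought to make the gradients of a quantum Boltzmann machine exponentially small. We prove lower bounds that limit this effect. Our machines carry all one- and two-qubit Pauli terms of a graph, with independent centered Gaussian weights. Suppose that the total variance at each qubit is bounded and that every variance is at least inverse polynomial. If the objective and a given term lie in a connected set of bounded size, then the corresponding derivative is at least inverse polynomial with probability 0.99, however many of the qubits are hidden. No high-temperature condition is needed. For an arbitrary $n$-qubit Hamiltonian, an exponentially small gradient can survive an inverse polynomial Gaussian perturbation on such a set only if the set is bound to the other qubits with free energy $\Omega(n/\log n)$. Finally, in fully connected machines with mean-field couplings and fields of order one, visible one- and two-qubit Pauli observables have mean-square derivative $\Omega(1/n)$ with respect to every purely hidden weight, uniformly down to zero temperature.

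## I. Introduction

Quantum Boltzmann machines model data by the thermal state of a parameterized Hamiltonian [2, 3]. Only $n_v$ of the qubits are visible, and the other $n_h$ mediate correlations between them. These hidden units are useful only if training can detect the effect of their weights. In parameterized circuits such effects are often exponentially small, a phenomenon known as a barren plateau [4].

Ortiz Marrero, Kieferová and Wiebe [1] argued that hidden units themselves cause a plateau. Their Theorem 4 bounds the derivative of a visible observable, with respect to a term acting on hidden units, by $2^{(n_v-n_h)/2}$ times a spectral factor. It is stated at a single point of the landscape, a Hamiltonian whose eigenbasis is drawn from a unitary 2-design. They also simulate random two-local machines and attribute the decay they see to the same mechanism. This leaves two questions. Does the exponential bound extend to two-local machines? Does it extend from a point to a neighborhood?

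Later rigorous results do not answer them. Coopmans and Benedetti [5] exclude plateaus for the relative entropy when every unit is visible, and Patel et al. [6] leave the case of linear objectives open. Strong convexity of the log-partition function on lattices [7] bounds the response of a local observable to *its own* weight, but not to any other. With hidden units there are algorithms for estimating gradients [8] and encouraging numerics for semi-quantum restricted machines [9]. For circuits, Mhiri et al. [10] bound the loss variance near a point assumed to have large curvature. We know of no earlier lower bound for individual hidden weights outside the perturbative regime.

In this paper we answer both questions negatively for a wide range of energies.

1. For two-local Gaussian machines we bound each derivative from below using only the weights that meet a connected set joining it to the objective (Theorem 3). At bounded variance per qubit, this rules out a plateau for few-qubit objectives in fully connected, restricted and bounded-depth layered machines, provided the variances are at least inverse polynomial. With a bounded number of visible units sharing enough hidden neighbors, a similar bound covers convex losses (Theorem 5).
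2. For any Hamiltonian of norm $o(n/\log n)$, an inverse polynomial perturbation of a few weights removes exponential smallness for few-qubit objectives (Theorem 6).
3. For fully connected machines with strong enough random fields, a mean-square bound holds uniformly down to zero temperature (Theorem 7).

The intuition for the first two results is analytic. After multiplication by the squared partition function, the gradient is an entire function of the weights. Its growth is governed by free energy differences, and the Hilbert space dimension plays no part. A slowly growing entire function that is large at one point cannot be very small on most of a region. It is therefore enough to build one machine with a large gradient, even a highly atypical one.

## II. The Impact of Free Energy on Gradients

Place $n=n_v+n_h$ qubits on the vertices of a graph. The *terms* $P_\alpha$ are the three Pauli operators on each vertex and the nine Pauli products on each edge. We absorb the sign and the inverse temperature into the Hamiltonian and write
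$$H=H_0+\sum_\alpha\theta_\alpha P_\alpha,\qquad F(H)=\ln\operatorname{Tr}e^{H},\qquad \rho=e^{H-F(H)},\qquad \langle O\rangle_H=\operatorname{Tr}O\rho .$$
The background $H_0$ is zero unless we say otherwise. The response of $O$ to $P$ is
$$\chi_H(O,P)=\partial_u\langle O\rangle_{H+uP}\big|_{u=0}=\int_0^1\operatorname{Tr}(O\rho^uP\rho^{1-u})\,du-\langle O\rangle_H\langle P\rangle_H .$$

The objective $O=\sum_P\hat O(P)P$, expanded in Pauli strings, is a traceless visible observable of operator norm one. We study $\gamma=\partial\langle O\rangle_H/\partial\theta_k=\chi_H(O,P_k)$. A *cluster* is a connected set $S$ of $m$ qubits containing the supports of $O$ and $P_k$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless they carry a subscript.

The function $F$ is convex and 1-Lipschitz in operator norm. Convexity gives
$$F(H)-F(H')\le\langle H-H'\rangle_H. \tag{1}$$
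For independent $x_\alpha\sim\mathcal N(0,\sigma_\alpha^2)$ we have $\mathbb E\,e^{x_\alpha P_\alpha}=e^{\sigma_\alpha^2/2}I$. Applying the Golden–Thompson inequality one term at a time, as in [12], gives
$$\mathbb E\exp F\Big(H'+\sum_\alpha x_\alpha P_\alpha\Big)\le\exp\Big(F(H')+\tfrac12\sum_\alpha\sigma_\alpha^2\Big). \tag{2}$$

For a complex matrix $A$ and $\|O\|,\|P\|\le1$, define the entire function
$$G(A)=\operatorname{Tr}(e^A)\int_0^1\operatorname{Tr}\big(Oe^{uA}Pe^{(1-u)A}\big)du-\operatorname{Tr}(Oe^A)\operatorname{Tr}(Pe^A).$$
Every Schatten norm obeys $\|e^A\|_p\le\|e^{\operatorname{Re}A}\|_p$, where $\operatorname{Re}A=(A+A^\dagger)/2$ [13, Theorem IX.3.1]. With Hölder's inequality this gives
$$|G(A)|\le2e^{2F(\operatorname{Re}A)},\qquad G(H)=e^{2F(H)}\chi_H(O,P)\ \text{ for Hermitian }H. \tag{3}$$

We will also need several responses at once. Fix Hermitian $O_1,\dots,O_d$ and $Q_1,\dots,Q_d$ of norm at most one, and let $\Delta(H)=\det[\chi_H(O_i,Q_j)]$. The case $d=1$ includes $\Delta=\gamma$.

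**Proposition 1.** *Let $H^*,W$ be Hermitian and $R\ge1$. Suppose that*
$$|\Delta(H^*)|\ge e^{-R},\qquad F(H^*\pm4W)\le F(H^*)+R. \tag{4}$$
*Then for $0<\lambda\le1$, the set of $u\in[0,1]$ with $|\Delta(H^*+uW)|<(\lambda/121)^{6d^2R}$ has length at most $\lambda$.*

*Proof.* Put $r=d^2R$, let $G_{ij}$ be the function $G$ for the pair $(O_i,Q_j)$, and set
$$f(z)=\frac{\det[G_{ij}(H^*+zW)]}{d!\,2^d\,e^{2d(F(H^*)+R)}}.$$
By convexity, $F(H^*+uW)\le F(H^*)+R$ on $[-4,4]$. So (3) gives $|f|\le1$ for $|z|\le4$, and $|f(u)|\le|\Delta(H^*+uW)|$ on $[0,1]$. Since $\ln(d!\,2^d)\le d^2$, we also have $|f(0)|\ge e^{-4r}$.

The rest is the classical proof of a Remez inequality. By Jensen's formula, $f$ has $q\le4r/\ln2\le6r$ zeros $z_j$ in $|z|<2$. Write
$$f(z)=h(z)\prod_{j=1}^q\frac{2(z-z_j)}{4-\bar z_jz}.$$
On that disc $-\ln|h|$ is harmonic and nonnegative, and it is at most $4r$ at the origin. Harnack's inequality bounds it by $12r$ for $|z|\le1$. Hence $|f(u)|\ge e^{-12r}\prod_j(|u-z_j|/3)$ on $[0,1]$.

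Let $E\subseteq[0,1]$ have length $|E|>\lambda$. The mean of $\ln|u-z_j|$ over $E$ is at least $\ln(|E|/2e)$. So the mean of $\ln|f|$ over $E$ is at least $6r\ln(|E|/6e^3)>6r\ln(\lambda/121)$. Thus $E$ cannot be the set in the statement. ∎

## III. Typicality of Large Gradients

We next pass from a line to a Gaussian ensemble. Multivariate estimates of this type are well known [11]. We need a version that assumes a growth bound only on *most* lines, since in a dense machine the growth along a typical line can be far smaller than operator norms suggest.

**Proposition 2.** *Let $H(x)=H'+\sum_{\alpha=1}^Nx_\alpha P_\alpha$, where the $x_\alpha$ are independent centered Gaussians with standard deviations at least $\sigma$. Fix $x^*\in\mathbb R^N$ and put $M^2=N+\|x^*\|_2^2/\sigma^2$. Suppose that (4) holds for $H^*=H(x^*)$ and $W=H(x)-H^*$ with probability at least $1-\delta$, where $0<\delta\le1/4$. Then*
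$$\Pr\Big[|\Delta(H(x))|<\big(\delta^2/121M\big)^{6d^2R}\Big]\le3\delta, \tag{5}$$
*and for every $0<\eta\le1/2$,*
$$\Pr\Big[|\Delta(H(x))|\ge(\delta\eta/121)^{6d^2R}\Big]\ge\tfrac14e^{-4\eta^2M^2}. \tag{6}$$

*Proof.* Let $x_u=(1-u)x^*+ux$, and call a point bad if $|\Delta|<(\delta\eta/121)^{6d^2R}$ there. Take $u$ uniform in $[1-\eta,1]$. By Proposition 1 with $\lambda=\delta\eta$, the point $x_u$ is bad with probability at most $2\delta$. The same therefore holds for some fixed $u$ in this interval.

Since $u^2-1-2\ln u\le3(1-u)^2$ on $[1/2,1]$, the relative entropy of the two laws satisfies
$$\mathrm{KL}(x_u\|x)=\frac12\sum_\alpha\Big(u^2-1-2\ln u+\frac{(1-u)^2(x^*_\alpha)^2}{\sigma_\alpha^2}\Big)\le2\eta^2M^2.$$
For $\eta=\delta/M$, Pinsker's inequality bounds their total variation distance by $\delta$, which proves (5). For general $\eta$, let $p$ be the probability that $x$ is not bad. The corresponding probability for $x_u$ is at least $1/2$, so data processing gives $\mathrm{KL}\ge\frac12\ln(1/p)-\ln2$. This proves (6). ∎

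## IV. Limits on Entanglement Induced Barren Plateaus

It remains to choose the point $x^*$. We state the resulting theorems here and prove them in Appendices A–C. Throughout, $0<\epsilon\le1/2$ and $0<\sigma\le1$.

### A. Bounds for two-local machines

**Theorem 3 (Gradient for two-local machines).** *Let the terms that meet a cluster $S$ have independent centered Gaussian weights with standard deviations $\sigma_\alpha\ge\sigma$. Let the rest of the Hamiltonian be any fixed operator acting trivially on $S$. Put*
$$L=m+\sum_{P_\alpha\text{ meets }S}\sigma_\alpha^2 .$$
*Then $\mathbb E\gamma^2\ge(\sigma/2)^{CL}$, and with probability at least $1-\epsilon$,*
$$|\gamma|\ge(\epsilon\sigma/L)^{C(L+\ln(1/\epsilon))}.$$

The proof cuts $S$ off from the other qubits and lays an Ising chain from $P_k$ to $O$. Inequality (2) shows that restoring the cut couplings costs only their total variance.

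Suppose that the variances at each qubit sum to at most a constant $\Lambda$, as in the usual initialization with variance inversely proportional to the degree. Then $L\le(1+\Lambda)m$. Any value of $\Lambda$ is allowed, so every fixed temperature is covered. Let $O$ act on a bounded number of qubits. In fully connected machines, restricted machines and bounded-depth machines with complete connections between adjacent layers, every term lies in a cluster with $m=O(1)$. If $\sigma\ge n^{-O(1)}$, each derivative is then at least $n^{-O(1+\Lambda)}$ with probability 0.99. If $\sigma$ is constant, as is possible on graphs of bounded degree, then $\mathbb E\gamma^2\ge e^{-O(m)}$ with no dependence on $n_h$.

When all weights are independent centered Gaussians, conjugation by any Pauli string preserves the ensemble. Hence $\mathbb E\gamma=0$ whenever $\hat O(P_k)=0$, so that $\mathbb E\gamma^2$ is the variance by which plateaus are usually defined. For the same reason,
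$$\mathbb E\gamma^2=\sum_P\hat O(P)^2\,\mathbb E\,\chi_H(P,P_k)^2 .$$
The mean-square bound can thus be applied to a single Pauli component of $O$. This covers the energy objectives of [6] for these initializations.

Exponential dependence on the cluster size is unavoidable.

**Proposition 4.** *Suppose there are $\ell$ edges, each of which separates the support of $O$ from that of $P_k$, and that their weights are independent $\mathcal N(0,\sigma^2)$. Then, whatever the other weights, $\mathbb E\gamma^2\le4(10e^4\sigma)^{2\ell}$.*

*Proof.* Write $H=H'+W$, where $W=\sum_jW_j$ collects these edges. If some $z_j=0$, then $H'+\sum_jz_jW_j$ does not couple the two supports and $G$ vanishes. So $G(H'+zW)$ vanishes to order at least $\ell$ at $z=0$.

Let $w=\|W\|\le\ell$. By (3) and the Schwarz lemma on the disc of radius $\ell/w$, we have $|G(H)|\le2e^{2F(H')+2\ell}(w/\ell)^\ell$. Since $F(H)\ge F(H')-\ell$, this gives $|\gamma|\le2(e^4w/\ell)^\ell$. The same bound is trivial for $w>\ell$. Finally, $w^2$ is at most $9\ell\sigma^2$ times a chi-squared variable with $9\ell$ degrees of freedom, whose $\ell$th moment is at most $(11\ell)^\ell$. ∎

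On a chain with a common small $\sigma$, a weight at distance $\ell$ from a single visible qubit therefore has $\mathbb E\gamma^2=\sigma^{\Theta(\ell)}$, however long the chain is.

### B. Bounds for nonlinear objectives

Using a determinant lets us treat all objectives at once.

**Theorem 5 (Gradient for convex losses).** *Suppose that $d=4^{n_v}-1$ hidden qubits $h_1,\dots,h_d$ are each adjacent to every visible qubit. Let $S$ consist of these and the visible qubits, with weights and $L$ as in Theorem 3. With probability at least $1-\epsilon$, every traceless visible $O$ of norm one satisfies*
$$\max_j|\chi_H(O,Z_{h_j})|\ge\xi:=(\epsilon\sigma/L)^{C_{n_v}(L+\ln(1/\epsilon))}.$$
*On the same event, every convex loss $\mathcal L$ that is differentiable at the visible state $\rho_v$ has a derivative of size at least $\frac\xi2(\mathcal L(\rho_v)-\inf\mathcal L)$ with respect to the weight of some $Z_{h_j}$.*

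This includes the relative entropy from any target state. For bounded $n_v$ and $\Lambda$ and inverse polynomial $\sigma$, the hidden biases alone move the visible state in every direction at an inverse polynomial rate.

### C. Bounds for arbitrary Hamiltonians

Now let $H_0$ be any Hermitian operator. Let $\bar H_0=2^{-m}I_S\otimes\operatorname{Tr}_SH_0$, and define the *binding energy* of the cluster by
$$B=F(H_0)-F(\bar H_0).$$
Since $\bar H_0$ is an average of unitary conjugates of $H_0$, we have $0\le B\le2\|H_0\|$.

**Theorem 6 (Gradient near any Hamiltonian).** *Let the terms inside a cluster $S$ have independent centered Gaussian weights with standard deviations in $[\sigma,1]$, and absorb all other terms into $H_0$. With probability at least $1-\epsilon$,*
$$|\gamma|\ge\Big(\frac{\epsilon\sigma}{1+B}\Big)^{C_m(1+B+\ln(1/\epsilon))}.$$

Here the cluster cannot be cut off. The proof overpowers the background with weights of size $O(1+B)$.

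Take $m=O(1)$ and $\sigma\ge n^{-O(1)}$. Then $|\gamma|\le e^{-\Omega(n)}$ can hold with constant probability only if $B=\Omega(n/\log n)$. In particular, the bound of [1, Theorem 4] cannot extend to an inverse polynomial neighborhood when $\|H_0\|=o(n/\log n)$. This is true for every eigenbasis, however entangled.

## V. Fully Connected Machines

The exponents above grow as the temperature falls. Symmetry can remove this loss. Consider the complete graph, with independent on-site weights $\mathcal N(0,s^2)$ and couplings $\mathcal N(0,t^2)$.

**Theorem 7 (Gradient at low temperature).** *Let $n\ge8$ and $K=1+s+t\sqrt n$, and suppose that $nst\ge CK^2\sqrt{\ln n}$. Let $O$ be a one- or two-qubit Pauli operator, and let $P_k$ be a term with disjoint support. Then*
$$\mathbb E\gamma^2\ \ge\ \frac{\mathbb E\operatorname{Var}_{\theta_k}\langle O\rangle_H}{\sigma_k^2}\ \ge\ c\,\frac{t^2\min(s,t\sqrt n)^4}{K^8},$$
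*where $\operatorname{Var}_{\theta_k}$ is the variance over $\theta_k$ alone and $\sigma_k\in\{s,t\}$ is its standard deviation.*

To restore the temperature, put $s=\beta a$ and $t=\beta b/\sqrt n$ with $a,b>0$ fixed. For $n\ge n_0(a,b)$ and **all** $\beta\ge1$, the derivative $\beta\gamma$ with respect to the physical weight $\theta_k/\beta$ satisfies
$$\mathbb E(\beta\gamma)^2\ge c_{a,b}/n .$$
The middle term of the theorem shows that resampling one hidden weight also changes the objective by an inverse polynomial amount in mean square. The bound is thus relevant to gradient-free methods as well.

The proof, in Appendix D, studies the Hermite coefficients of $F$ along paths. Up to diagonal terms, the coefficient of a path is the second moment of an operator whose mean is the coefficient of a path half as long. Positivity therefore passes from one site to two sites, and then to four. Gaussian integration by parts has been used in related ways for random-field systems [16, 17].

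We record one estimate for this ensemble:
$$\mathbb E\,\theta_\alpha\langle P_\alpha\rangle_H\le\begin{cases}s&\text{for an on-site term,}\\ t/\sqrt n&\text{for a coupling.}\end{cases} \tag{7}$$
The first case is immediate. For the second, let $H_2$ be the sum of the $N_2=9n(n-1)/2$ coupling terms. By (2), $\mathbb E\lambda_{\max}(H_2)\le(n\ln2)/u+uN_2t^2/2$ for every $u>0$. Hence $\mathbb E\langle H_2\rangle_H\le t\sqrt{2N_2n\ln2}$. The ensemble is invariant under permutations of the qubits and cyclic permutations of the Pauli axes at each qubit. All couplings therefore contribute equally, and dividing by $N_2$ gives (7).

## VI. The Numerically Studied Ensemble

The simulations in [1] use the fully connected ensemble with $s=t/10$. This ratio lies outside Theorem 7, but Theorem 6 applies.

**Corollary 8.** *Let $s=t/10$ and $n^{-O(1)}\le t\le1$, and let $O$ act on a bounded number of qubits. For each $k$, with probability at least 0.99, $|\gamma|\ge n^{-O(1+t\sqrt n)}$.*

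*Proof.* Let $S$ be the union of the two supports, and let $H_0$ collect the terms not inside $S$. Then $\bar H_0$ collects those that do not meet $S$. By Jensen's inequality, (1) and (7),
$$\mathbb EB\le\mathbb E\big[F(H)-F(\bar H_0)\big]\le\mathbb E\langle H-\bar H_0\rangle_H\le m(3s+9t\sqrt n).$$
So $B=O(t\sqrt n)$ except with probability $1/200$. Apply Theorem 6 conditionally on $H_0$, with $\epsilon=1/200$. ∎

The gradient is at least inverse polynomial for $t=O(n^{-1/2})$, and at least $e^{-O(\sqrt n\log n)}$ even for $t=1$. In [1] the Hamiltonian is divided by its random operator norm. For that normalization $B\le2$, and Theorem 6 gives inverse polynomial gradients after a Gaussian perturbation of any inverse polynomial size. The decay seen at small sizes therefore cannot continue as an exponential plateau that is stable under such perturbations.

## VII. Conclusion

For two-local Gaussian machines, we have bounded each gradient from below in terms of the size of a connecting cluster and the variances of the weights that meet it. The number of hidden units enters only through these quantities, and chains show that the dependence on cluster size is necessary.

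Our results concern the size of gradients at random points, for machines with the full set of Pauli terms. They do not establish convergence of training or efficient preparation of the thermal states. We also do not know whether the exponent in Theorem 6 must grow linearly with $B$, whether the rate $1/n$ in Section V is attained, or whether the condition on the fields in Theorem 7 can be dropped.

## References

1. C. Ortiz Marrero, M. Kieferová, N. Wiebe, *Entanglement induced barren plateaus*, arXiv:2010.15968; PRX Quantum **2**, 040316 (2021).
2. M. H. Amin et al., Phys. Rev. X **8**, 021050 (2018).
3. M. Kieferová, N. Wiebe, Phys. Rev. A **96**, 062327 (2017).
4. J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).
5. L. Coopmans, M. Benedetti, Commun. Phys. **7**, 274 (2024).
6. D. Patel, D. Koch, S. Patel, M. M. Wilde, arXiv:2410.12935.
7. A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar, Nat. Phys. **17**, 931 (2021). See also *Volume-independent strong convexity of quantum log-partition functions*, arXiv:2612.44463.
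8. M. M. Wilde, arXiv:2512.19819.
9. M. Demidik, C. Tüysüz, N. Piatkowski, M. Grossi, K. Jansen, arXiv:2502.17562.
10. H. Mhiri et al., arXiv:2502.07889.
11. F. Nazarov, M. Sodin, A. Volberg, Israel J. Math. **133**, 269 (2003).
12. R. Ahlswede, A. Winter, IEEE Trans. Inf. Theory **48**, 569 (2002).
13. R. Bhatia, *Matrix Analysis* (Springer, 1997).
14. N. Le Roux, Y. Bengio, Neural Comput. **20**, 1631 (2008).
15. H. Falk, L. W. Bruch, Phys. Rev. **180**, 442 (1969).
16. M. Schwartz, A. Soffer, Phys. Rev. Lett. **55**, 2499 (1985); C. Itoi, Y. Sakamoto, arXiv:2003.03902.
17. W.-K. Chen, D. Panchenko, arXiv:1409.2133.

## Appendix A: Construction of a Responsive Cluster

Call a Hamiltonian on $S$ *admissible* if it is a real combination of terms inside $S$. We ignore multiples of the identity.

**Lemma 9.** *For every cluster $S$ the following hold.*

*(a) There is an admissible $V$ with at most $Cm$ nonzero weights, each of size at most $C$, such that $|\chi_V(O,P_k)|\ge e^{-Cm}$.*

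*(b) There are admissible $V_+,V_-$, with weights of size at most $C_m$, that differ by a multiple of $P_k$. Each has a simple top eigenvalue with gap at least $c_m$, and the expectations of $O$ in the top eigenvectors $\psi_\pm$ differ by at least $c_m$.*

*Proof.* Since $\|O\|=1$, some Pauli string $P\ne I$ has $|\hat O(P)|\ge4^{-m}$. Let $T$ be the support of $P_k$. We use the fact that a multilinear polynomial in signs $e_j=\pm1$ takes a value at least as large in modulus as any of its coefficients. We write $e_J$ and $Q_J$ for products over $j\in J$.

*Case 1: $P$ acts trivially on $T$.* Relabel the axes so that $P$ and $P_k$ are products of $Z$ operators. Take a shortest path in $S$ between their supports. Let $Q_1,\dots,Q_{m-1}$ be the operators $ZZ$ on its edges and $Z$ on the qubits of $S$ off the path. The products $Q_J$ are distinct, and they are exactly the $Z$-strings of even weight on the path. Both $P$ and $P_k$ have weight one on the path. So $PP_k$ is some $Q_J$, and $P_k$ is not.

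The thermal state of $V=\sum_je_jQ_j$ is $2^{-m}\prod_j(I+\tau e_jQ_j)$, with $\tau=\tanh1$. It commutes with $P_k$, and $\langle P_k\rangle_V=0$. Hence
$$\chi_V(O,P_k)=p_\tau(e):=\sum_J\tau^{|J|}e_J\,\hat O(P_kQ_J).$$
For some choice of signs this has modulus at least $(\tau/4)^m$, proving (a).

For (b), take $V_\pm=V\pm P_k$. The gaps equal 2, and the top eigenprojectors are $2^{-m}(I\pm P_k)\prod_j(I+e_jQ_j)$. The two expectations differ by $2p_1(e)$, which has modulus at least $2\cdot4^{-m}$ for some choice of signs.

*Case 2: $P$ acts nontrivially on $T$.* For $j\in S\setminus T$, let $Q_j$ be the factor of $P$ at $j$, or $Z_j$ if that factor is the identity. Apply only the field $e_jQ_j$ to qubit $j$. Its state is then $(I+\tau e_jQ_j)/2$, with $\tau=\tanh1$ in (a) and $\tau=1$ in (b).

Contracting $O$ with these states leaves an operator on $T$ whose coefficient of $P|_T\neq I$ is $\sum_J\tau^{|J|}e_J\hat O(P|_T\,Q_J)$. For some choice of signs its traceless part therefore has norm at least $(\tau/4)^m$. It thus suffices to treat $S=T$ with absolute constants. Every Hamiltonian on $T$ is admissible.

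We claim that some unit vector $\psi$ has
$$\operatorname{Re}\langle\psi|OP_k|\psi\rangle-\langle\psi|O|\psi\rangle\langle\psi|P_k|\psi\rangle\ne0. \tag{8}$$
Otherwise, after homogenizing, the polynomial $\langle\psi|\psi\rangle$ in the real coordinates of $\psi$ would divide $\langle\psi|O|\psi\rangle\langle\psi|P_k|\psi\rangle$. It is a positive definite quadratic form in at least four variables, so it is irreducible and would divide one factor. Then $O$ or $P_k$ would be a multiple of the identity, which is false.

By first-order perturbation theory, the expectation of $O$ in the top eigenvector of $|\psi\rangle\langle\psi|+\mu P_k$ has derivative twice (8) at $\mu=0$. So for small $\mu>0$, the pair $V_\pm=|\psi\rangle\langle\psi|\pm\mu P_k$ has positive gaps and different expectations. For large $\lambda$ it follows that $\langle O\rangle_{\lambda V_+}\ne\langle O\rangle_{\lambda V_-}$. The mean value theorem then gives a $V$ with $\chi_V(O,P_k)\ne0$.

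Both differences stay bounded away from zero on a neighborhood of $O$. The traceless observables of norm one on $T$ form a compact set, and there are finitely many $P_k$. Finitely many choices of $V,V_\pm$ therefore suffice, and the constants are absolute. ∎

## Appendix B: Proof of the Two-Local Gradient Bounds

*Proof of Theorem 3.* Let $x$ be the vector of the $N$ weights that meet $S$, and let $v=L-m$ be their total variance. Let $x^*$ be the weights of $V$ from Lemma 9(a), with zeros on all edges leaving $S$. At $x^*$ the thermal state is a product across the boundary of $S$, so the gradient has modulus at least $e^{-Cm}$. Also $N\le v/\sigma^2$ and $\|x^*\|_2^2\le Cm$, so $M^2\le CL/\sigma^2$.

In the notation of Proposition 2,
$$H^*\pm4W=H^*\mp4V\pm4\sum_\alpha x_\alpha P_\alpha .$$
By (2) and the Lipschitz property,
$$\mathbb E\,e^{F(H^*\pm4W)-F(H^*)}\le e^{4\|V\|+8v}\le e^{CL}.$$
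By Markov's inequality, (4) holds with probability at least $1-\delta$ for $R=CL+\ln(2/\delta)$. Inequality (5) with $\delta=\epsilon/3$ gives the probability bound. Inequality (6) with $\delta=1/4$ and $\eta=\sigma/2$ gives
$$\mathbb E\gamma^2\ge\tfrac14e^{-CL}(\sigma/968)^{12R}\ge(\sigma/2)^{C'L}.\qquad∎$$

*Proof of Theorem 5.* We use rarely active hidden units, as in the classical construction of [14]. Choose sums of one-qubit visible terms $A_1,\dots,A_d$ so that the $e^{A_j}$ run through the tensor products of $I,e^X,e^Y,e^Z$ other than the identity. Together with $I$, these form a basis of the visible observables. For $y_j>0$ let
$$V=\sum_j\tfrac12(I+Z_{h_j})(A_j+\ln y_j).$$
This Hamiltonian is admissible, and the weight of $Z_{h_j}$ is $\frac12\ln y_j$. Tracing out $h_1,\dots,h_d$ gives the polynomial
$$\operatorname{Tr}_he^V=I+\sum_jy_je^{A_j}+O(\|y\|^2).$$
At $y=0$, the derivatives $\partial\rho_v/\partial y_j$ are proportional to the traceless parts of the $e^{A_j}$, so they are linearly independent. They remain so at some small positive $y$ depending only on $n_v$. There $\Delta=\det[\chi(O_i,Z_{h_j})]\ne0$, where the $O_i$ are the nonidentity visible Pauli strings.

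Repeat the preceding proof with this $V$, allowing the constants to depend on $n_v$. With probability at least $1-\epsilon$, we obtain $|\Delta(H)|\ge(\epsilon\sigma/L)^{C_{n_v}(L+\ln(1/\epsilon))}$. The entries of the matrix have modulus at most 2 by (3), so its least singular value is at least $|\Delta(H)|/(2d)^{d-1}$. The coefficient vector of $O$ has Euclidean norm at least $d^{-1/2}$. This proves the first claim after enlarging $C_{n_v}$.

For the second claim, let $O'$ be the traceless gradient of $\mathcal L$ at $\rho_v$. The derivative of the loss with respect to the weight of $Z_{h_j}$ is $\chi_H(O',Z_{h_j})$. By convexity, every state $\omega$ satisfies $\mathcal L(\rho_v)-\mathcal L(\omega)\le\operatorname{Tr}O'(\rho_v-\omega)\le2\|O'\|$. If $O'\ne0$, apply the first claim to $O'/\|O'\|$. ∎

## Appendix C: Proof of the Bound for Arbitrary Hamiltonians

*Proof of Theorem 6.* The thermal state of $\bar H_0$ has the form $2^{-m}I_S\otimes\omega$. The operator $A=\operatorname{Tr}_{S^c}[(H_0-\bar H_0)(I_S\otimes\omega)]$ on $S$ is Hermitian and traceless. Put $B'=B+m\ln2$. For any Hermitian $V$ on $S$, the Gibbs variational principle with trial state $|\psi\rangle\langle\psi|\otimes\omega$ gives
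$$F(H_0+V)\ge F(H_0)-B'+\langle\psi|V+A|\psi\rangle .$$
Taking $V=0$ shows that $\lambda_{\max}(A)\le B'$. Since $A$ is traceless, $\lambda_{\min}(A)\ge-(2^m-1)B'$. Combining this with (1),
$$\langle V\rangle_{H_0+V}\ge F(H_0+V)-F(H_0)\ge\lambda_{\max}(V)-2^mB'.$$

Apply this to $V=\lambda V_\pm$ from Lemma 9(b). The reduced thermal state on $S$ then satisfies
$$\langle\psi_\pm|\rho_S|\psi_\pm\rangle\ge1-\frac{2^mB'}{\lambda c_m}.$$
So the expectation of $O$ is within $2\sqrt{2^mB'/(\lambda c_m)}$ of its value in $\psi_\pm$. For $\lambda=C_m(1+B)$ with $C_m$ large enough, the two thermal expectations differ by at least $c_m/2$.

The two Hamiltonians differ only in $\theta_k$. The mean value theorem gives weights $x^*$ inside $S$ with $\|x^*\|_1\le C_m(1+B)$, at which $|\gamma|\ge c_m/(1+B)$.

There are at most $C_m$ weights inside $S$, so $M\le C_m(1+B)/\sigma$. With probability at least $1-\delta$, we have $\|x\|_1\le C_m\ln(1/\delta)$. Since $F$ is 1-Lipschitz, (4) then holds with $R=C_m(1+B+\ln(1/\delta))$. Apply (5) with $\delta=\epsilon/3$. ∎

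## Appendix D: Proof of the Low-Temperature Bound

*Proof of Theorem 7.* Write $\theta_\alpha=\sigma_\alpha g_\alpha$, and let $g_i,g_{ij}$ be the standard Gaussians attached to $Z_i$ and $Z_iZ_j$. If a monomial $w$ does not contain $g_\alpha$, integration by parts gives
$$\mathbb E[g_\alpha wF]=\sigma_\alpha\,\mathbb E[w\langle P_\alpha\rangle]. \tag{9}$$
Define
$$\bar\chi=\mathbb E\,\chi_H(Z_1,Z_1),\qquad f_2=\mathbb E[g_1g_{12}g_2F],\qquad f_4=\mathbb E[g_1g_{12}g_{23}g_{34}g_4F].$$
By symmetry, these do not depend on which distinct qubits are used.

*Step 1: one site.* We use a simple form of the Falk–Bruch inequality [15]. Let $A=Z_1-\langle Z_1\rangle$ and work in an eigenbasis of $\rho$, with eigenvalues $p_i$. Let $\ell_{ij}=\int_0^1p_i^up_j^{1-u}du$, which lies between $\min(p_i,p_j)$ and $(p_i+p_j)/2$. Then
$$\chi_H(Z_1,Z_1)=\sum_{ij}|A_{ij}|^2\ell_{ij}\le1,\qquad \mathcal D:=\langle[Z_1,[Z_1,H]]\rangle=\sum_{ij}|A_{ij}|^2\frac{(p_i-p_j)^2}{\ell_{ij}}.$$
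Since $(p_i+p_j)/2\le\ell_{ij}+|p_i-p_j|/2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle A^2\rangle\le\bar\chi+\tfrac12\sqrt{\bar\chi\,\mathbb E\mathcal D}.$$
The Bloch vector has length at most one and its three components have the same law, so $\mathbb E\langle A^2\rangle\ge2/3$. The quantity $\mathcal D$ is four times the energy of the terms that anticommute with $Z_1$. By (7), $\mathbb E\mathcal D\le4(2s+6t\sqrt n)\le24(K-1)$. Therefore
$$\tfrac23\le\sqrt{\bar\chi}\,\big(1+\sqrt{6(K-1)}\big)\le\sqrt{7K\bar\chi},\qquad\text{so}\qquad\bar\chi\ge\frac1{16K}.$$

*Step 2: two sites.* Let $U=\sum_ig_iZ_i$. Integration by parts gives $\mathbb E\langle U\rangle=ns\bar\chi$. By (9),
$$n+n(n-1)\frac{f_2}t=\mathbb E\langle U^2\rangle\ge(\mathbb E\langle U\rangle)^2=n^2s^2\bar\chi^2.$$
The hypothesis and $K\ge t\sqrt n$ imply $s\sqrt n\ge CK$. For $C$ large enough, Step 1 then gives $ns^2\bar\chi^2\ge2$. Hence $f_2\ge ts^2\bar\chi^2/2$.

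*Step 3: four sites.* Take disjoint sets $\mathcal I,\mathcal J$ of $r=\lfloor n/2\rfloor$ qubits each, and put
$$\Phi_i=\sum_{j\in\mathcal J}g_{ij}Z_j,\qquad U'=\sum_{i\in\mathcal I}g_i\Phi_i .$$
By (9), $\mathbb E\langle U'\rangle=r^2f_2/s$. Expand $\mathbb E\langle U'^2\rangle$ into the terms $\mathbb E[g_ig_{ij}g_{i'j'}g_{i'}\langle Z_jZ_{j'}\rangle]$.

- If $i\ne i'$ and $j\ne j'$, the term equals $f_4/t$ by (9).
- If $i\ne i'$ and $j=j'$, it vanishes because $Z_j^2=I$.
- The terms with $i=i'$ sum to $\mathbb E\langle\sum_ig_i^2\Phi_i^2\rangle$.

The last operator is diagonal and bounded by $r\,(\max_ig_i^2)\,\|(g_{ij})\|^2$, where $(g_{ij})$ is an $r\times r$ standard Gaussian matrix independent of the $g_i$. The standard estimates $\mathbb E\max_ig_i^2=O(\ln n)$ and $\mathbb E\|(g_{ij})\|^2=O(r)$ bound its mean by $C'r^2\ln n$, with $C'$ absolute. Thus
$$r^2(r-1)^2\frac{f_4}t+C'r^2\ln n\ \ge\ (\mathbb E\langle U'\rangle)^2\ \ge\ \tfrac14r^4t^2s^2\bar\chi^4 .$$
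By the hypothesis and Step 1, the right side is at least $2C'r^2\ln n$ when $C$ is large enough. Hence $f_4\ge t^3s^2\bar\chi^4/8$.

*Step 4: from paths to gradients.* Since the supports are disjoint, we may relabel the axes so that $O=P_\alpha$ and $P_k$ are both products of $Z$ operators. Suppose that $q\in\{0,1,2\}$ of these two terms are on-site. Then $\sigma_\alpha\sigma_k=s^qt^{2-q}$, and together the terms occupy $4-q$ qubits. Choosing the other $q$ qubits freely gives at least $(n-3)^q$ distinct monomials of the form $g_ig_{ij}g_{jj'}g_{j'i'}g_{i'}$, on four distinct qubits, that contain both $g_\alpha$ and $g_k$.

Delete $g_\alpha$ from each of them. The resulting monomials $w$ are orthonormal. They are orthogonal to every function independent of $g_k$, and $\mathbb E[w\langle O\rangle]=f_4/\sigma_\alpha$ by (9). Bessel's inequality gives
$$\frac{\mathbb E\operatorname{Var}_{\theta_k}\langle O\rangle}{\sigma_k^2}\ge\frac{(n-3)^qf_4^2}{s^{2q}t^{4-2q}}\ge c\,t^2(t\sqrt n)^{2q}s^{4-2q}\,\bar\chi^8 .$$
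Together with Step 1, this is the second inequality of the theorem. The first is the Gaussian Poincaré inequality in the variable $\theta_k$. ∎
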